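# Beyond the Variance Dichotomy in Continuous Simulation Optimization: A Classification of Minimax Rates at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several standard classes of objectives, the minimax error of continuous simulation optimization is the larger of a stochastic term $(\sigma^2/n)^{1/(D+2)}$ and a deterministic term $n^{-1/D}$. This paper determines how much of this variance dichotomy is a general law. We consider all convex, symmetric classes with some Hölder regularity, and give necessary and sufficient conditions for a function to be the exponent of the minimax budget across noise levels. We do the same for unit balls of reproducing kernel Hilbert spaces. The dichotomy formula is always an upper bound, and it is tight once the target error is below the noise level. At lower noise it can fail: there may be any number of switching points, and a jump at zero variance. The noiseless convergence exponent can exceed $1/D$ by at most $1$, or $1/2$ for kernels, and both limits are attained. For a Gaussian kernel in growing dimension, noiseless optimization needs a budget at most linear in the dimension, while polynomially small noise forces a superpolynomial budget.

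## 1 Introduction

In continuous simulation optimization (CSO), a function is maximized using $n$ noisy evaluations. Du and Hong (2026) asked how the noise variance $\sigma^2$ affects the best achievable error at a finite budget. For objectives lying between two polynomial envelopes of different orders, they proved a lower bound of order

$$\max\left\{(\sigma^2/n)^{1/(D+2)},\ n^{-1/D}\right\},\tag{1}$$

where $D$ is an effective dimension. The algorithm of Bartlett et al. (2019) matches it up to logarithmic factors.

Formula (1) says that a low-noise problem behaves like a noiseless one until a single switching point. After that point only $\sigma^2/n$ matters, and the two convergence exponents determine each other. Such statements have been proved one family of objectives at a time. This leaves open which of them are laws of simulation optimization and which are features of the examples.

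We settle this, at the level of exponents, for every convex and symmetric class with some Hölder regularity. Examples include Lipschitz balls, Sobolev and Besov balls that embed in a Hölder space, and the usual kernel classes of Bayesian optimization. Write the budget needed for error $\epsilon$ at noise level $\sigma=\epsilon^u$ as $\epsilon^{-\phi(u)}$, with $u=\infty$ meaning no noise. We call $\phi$ the *variance profile* of the class. Formula (1) is the profile $D+2(1-u)_+$.

Our main result, Theorem 1, is that a function is the profile of such a class **if and only if** it satisfies three conditions for some $D\ge0$:

- It equals $D+2(1-u)$ on $[0,1]$.
- It is nonincreasing, with slope at least $-2$ at finite $u$.
- It satisfies $\phi(\infty)\ge D/(1+D)$.

For kernel classes, the last bound becomes $2D/(2+D)$.

The stochastic half of the dichotomy is therefore universal, and the deterministic half is not. The third condition is the exact limit on what noiseless evaluations can gain. It holds because a convex, symmetric class supplies its own noise: a random combination of its members can hide a peak even from exact evaluations.

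### 1.1 Literature Review

Singh (2021) derived noiseless and noisy optimization rates for Besov balls, and DeVore et al. (2025) obtained estimation rates for these balls at all noise levels. For Matérn kernels, Bull (2011) determined the noiseless rate and Scarlett et al. (2017) proved the noisy lower bound. These results concern particular families.

For general convex classes, Donoho (1994) related statistical estimation to a modulus of continuity. Our peak number in Section 3 is that modulus optimized over designs, in the spirit of Kiefer and Wolfowitz (1960). At a fixed noise level, Proposition 1 is an application of these ideas. The new question here is how different noise levels constrain one another.

The closest general result on noiseless optimization is that of Krieg (2026). For computing the maximum over any convex, symmetric class, he bounds the deterministic error with $8n-1$ evaluations by $Cn^2$ times the randomized error with $n$ evaluations. He assumes no regularity. Combining his bound with the $\sqrt n$ loss for misspecified linear models (Lattimore et al. 2020) would allow the noiseless exponent to exceed $1/D$ by $5/2$. We obtain the sharp value $1$. For unstructured classes, Brukhim et al. (2025) showed that arbitrarily small noise can destroy learnability. Actions with small but informative rewards go back at least to Amin et al. (2011). Other borrowed techniques are credited where they are used.

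Section 2 defines the problem, and Section 3 gives three lemmas. Sections 4 and 5 bound the budget with and without noise. Section 6 constructs classes with prescribed profiles, and Section 7 assembles the classification. Section 8 treats the Gaussian kernel, and Section 9 concludes. The lemmas and propositions are proved in the E-Companion.

## 2 Problem Formulation

We maximize an unknown function $y$ over $\mathcal X=[0,1]^d$, where $y$ belongs to a known class $\mathcal F$.

### 2.1 Classes of Objective Functions

**Assumption 1.** The class $\mathcal F$ is convex, symmetric ($\mathcal F=-\mathcal F$), closed in the supremum norm, and contains a nonconstant function. There are $L>0$ and $\gamma\in(0,1]$ such that every $f\in\mathcal F$ satisfies $\|f\|_\infty\le1$ and $|f(x)-f(x')|\le L\|x-x'\|_\infty^\gamma$.

We call such a class *regular*, and write $\|\cdot\|_{\mathcal F}$ for the norm whose unit ball is $\mathcal F$. If this is a Hilbert norm, $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space, and we call it a *kernel class*.

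### 2.2 CSO Algorithms

**Assumption 2.** Simulating $x$ returns $y(x)+\zeta$. Given $x$, the noise $\zeta$ is independent of the past and satisfies $\mathbb E e^{t\zeta}\le e^{t^2\sigma^2/2}$ for all real $t$.

**Assumption 3.** Each of the $n$ simulated points, and the output $\hat x$, is a measurable function of the earlier observations and independent internal randomness. The algorithm may depend on $\mathcal F$, $n$ and $\sigma$.

Our lower bounds use Gaussian noise. Requiring $\hat x$ to be a simulated point changes the budget by at most one.

### 2.3 Minimax Budget and Variance Profile

Define the minimax error and the minimax budget by

$$R(n,\sigma)=\inf_{\text{algorithms}}\ \sup_{y\in\mathcal F,\ \text{noise}}\mathbb E[\max y-y(\hat x)],\qquad N(\epsilon,\sigma)=\min\{n\ge1:R(n,\sigma)\le\epsilon\}.$$

**Definition 1.** With the convention $\epsilon^\infty=0$, the variance profile of $\mathcal F$ is

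$$\phi(u)=\limsup_{\epsilon\downarrow0}\frac{\log N(\epsilon,\epsilon^u)}{\log(1/\epsilon)},\qquad u\in[0,\infty].$$

The noiseless convergence exponent is $1/\phi(\infty)$, and the exponent at a fixed positive variance is $1/\phi(0)$. For a fixed small $\sigma$, the ratio $u=\log\sigma/\log\epsilon$ falls from $\infty$ to $0$ as the error decreases. The profile, read from right to left, therefore describes the error curve, and each kink is a switching point.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal F$.

## 3 Three Preliminary Lemmas

Let $h_0=\max_{f\in\mathcal F}\|f\|_\infty$. For $0<h\le h_0$, let

$$\mathcal F_h=\{f\in\mathcal F:\max f=\|f\|_\infty=h\}$$

be the set of peaks of height $h$. Define the *peak number* and the *effective dimension* by

$$m(h)=\frac{h^2}{\min_\nu\max_{x}\mathbb E_{f\sim\nu}f(x)^2},\qquad D=\limsup_{h\downarrow0}\frac{\log m(h)}{\log(1/h)},\tag{2}$$

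where $\nu$ ranges over probability measures on $\mathcal F_h$. If $\mathcal F_h$ contains $k$ peaks with disjoint supports, then $m(h)\ge k$. The definition also counts peaks that overlap weakly.

The first lemma shows that a small peak number yields a good sampling distribution.

**Lemma 1.** The function $m$ is nonincreasing, and $1\le m(h)\le Ch^{-d/\gamma}$. For each $h$ there are a probability measure $\pi$ on $\mathcal X$ and functions $g_x\in L^2(\pi)$ such that

$$\|g_x\|_\pi^2\le m(h),\qquad |f(x)-\langle f,g_x\rangle_\pi|\le h\qquad\text{for all }x\in\mathcal X,\ f\in\mathcal F.$$

The second shows that a large peak number yields many nearly disjoint peaks.

**Lemma 2.** There is $C_0\ge1$ with the following property. Let $\Lambda=\log(e/h)$ and let $k\le m(h)$ be a positive integer. Then there are $f_1,\dots,f_k\in\mathcal F_h$ such that, for independent standard normal $\xi_i$,

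$$\max_x\sum_{i=1}^k f_i(x)^2\le C_0\Lambda h^2,\qquad \mathbb E\Big\|\sum_{i=1}^k\xi_if_i\Big\|_\infty\le C_0\Lambda h.$$

The third merges the change-of-measure and hitting-time arguments used by Du and Hong (2026).

**Lemma 3.** Let $\nu$ be a probability measure on $\mathcal F$ with $\nu\{f:\max f-f(x)\ge h/2\}\ge1/2$ for every $x$. Put

$$q=\sup_x\mathbb E_\nu\min\{1,f(x)^2/\sigma^2\},$$

interpreted as $\sup_x\nu\{f(x)\ne0\}$ when $\sigma=0$. Then $N(\epsilon,\sigma)>1/(16q)$ for every $\epsilon<h/8$.

## 4 Variance-Dependent Bounds

Lemma 1 allows $y(x)$ to be estimated by a Monte Carlo average. Used directly, the average has a sampling variance that does not vanish with $\sigma$. We therefore apply it repeatedly to the residual between $y$ and a fitted surrogate, as Wasilkowski and Woźniakowski (2007) did for $L^2$ approximation. Each round halves the residual until it reaches the target accuracy.

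**Proposition 1.** For every regular class, all sufficiently small $\epsilon$, and all $\sigma\ge0$,

$$c\,m(9\epsilon)\frac{\sigma^2}{\epsilon^2}\ \le\ N(\epsilon,\sigma)\ \le\ C\log^3(1/\epsilon)\,m(\epsilon/44)\left(1+\frac{\sigma^2}{\epsilon^2}\right).\tag{3}$$

The upper bound is attained by an algorithm that samples nonadaptively and, given its budget, does not use $\sigma$.

When $\epsilon\le\sigma$, the two sides of (3) have the same exponent. In this range, neither adaptive sampling nor a ranking-and-selection step can improve the worst-case exponent of random search with a surrogate.

## 5 Variance-Independent Bounds

### 5.1 Randomized Algorithms

Weakly overlapping peaks may be easy to find without noise, because one exact value in the tail of a peak can reveal its location. The hitting-time argument then gives nothing.

Instead, we take the peaks of Lemma 2 and use an objective proportional to

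$$\sum_{i=1}^k\xi_if_i+Af_I,$$

where $I$ is a uniform random index and $A$ is logarithmically large. The peak $Af_I$ rises above the Gaussian background. Yet an exact evaluation reveals only one linear combination of $k$ Gaussian coefficients, so locating the peak takes about $k/A^2$ evaluations. To fit inside $\mathcal F$, the objective must be scaled down by about $k$, or by about $\sqrt k$ in a Hilbert space.

Heinrich (1992) used Gaussian priors against randomized approximation algorithms. Our information bound is the one from adaptive sensing (Arias-Castro et al. 2013).

**Proposition 2.** Let $\mathcal F$ be regular, let $\Lambda=\log(e/h)$, and suppose that $m(h)\ge Cn\Lambda^2$. Then

$$R(n,0)\ge \frac{c\,h}{n\Lambda}.$$

If $\mathcal F$ is a kernel class, then $R(n,0)\ge c\,h/\sqrt n$.

### 5.2 Deterministic Algorithms for Kernel Classes

Let $N_{\det}(\epsilon)$ be the noiseless minimax budget for algorithms without internal randomness.

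**Proposition 3.** For every kernel class and all sufficiently small $\epsilon$,

$$\frac{c\,m(5\epsilon)}{\log(1/\epsilon)}\le N_{\det}(\epsilon)\le C\,m(\epsilon/2)\log(1/\epsilon).$$

Thus, for every kernel class, the best deterministic noiseless exponent is $1/D$ and the noisy exponent is $1/(D+2)$. A sharp exponent proved in either setting transfers to the other.

## 6 Classes with a Prescribed Profile

For $p\in\{1,2\}$, call a function $\phi:[0,\infty]\to[0,\infty)$ *$p$-admissible* if, with $D=\phi(1)$:

- **(a)** $\phi(u)=D+2(1-u)$ for $0\le u\le1$.
- **(b)** $\phi$ is nonincreasing on $[0,\infty]$, and $\phi(u)-\phi(u')\le2(u'-u)$ for $u\le u'<\infty$.
- **(c)** $\phi(\infty)\ge pD/(p+D)$.

Fix such a function. We build a class in which some solutions return signed sums of many peak heights. Sums over larger groups are more informative but have smaller gains, so they become usable only at lower noise. The sums are those of CountSketch (Charikar et al. 2004), with four-wise independent signs as in Alon et al. (1999).

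### 6.1 Objective Functions

The class has one block for each integer $j\ge1$. Block $j$ has levels $l\in\{0,1,\dots,j^2,\infty\}$. Suppressing the dependence on $j$, set

$$k_l=2^{1+\lceil j\phi(1+l/j)\rceil},\qquad M=k_0,\qquad a_l=2^{-l}\ \ (l<\infty),\qquad a_\infty=2^{-j^2}/M.$$

The numbers $k_l$ are nonincreasing in $l$. Condition (b) and the choice of $a_\infty$ give

$$a_{l'}^2/k_{l'}\le2a_l^2/k_l\qquad\text{whenever }l'\ge l.\tag{4}$$

Index the coordinates of $\mathbb R^M$ by the field with $M$ elements, written as bit strings. We use two finite families.

- **Hash maps.** For a power of two $w\le M$ and a nonzero field element $\alpha$, let $H(i)$ be the first $\log_2w$ bits of $\alpha i$. Each of the $w$ buckets has $M/w$ elements. For uniform $\alpha$, two distinct indices collide with probability at most $1/w$. They never collide when $w=M$.
- **Signs.** For a polynomial $P$ of degree at most three over the field, let $s_i=\pm1$ according to the first bit of $P(i)$. For uniform $P$, these signs are unbiased and four-wise independent.

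A *probe of level $l$* is a vector

$$b=a_l\big(s_i\mathbf 1\{H(i)=r\}\big)_i\in\mathbb R^M,$$

where $w\in[k_l,M]$ is a power of two, and $H$, $s$ and the bucket $r$ range over all choices. The probes of level $0$ are the vectors $\pm e_i$. By (4), every probe satisfies $\|b\|_2^2\le a_l^2M/k_l\le2$.

Divide $[2^{-j},2^{1-j}]$ into equal intervals, one for each probe of block $j$. Let $\psi_{j,b}$ be the symmetric tent of height one on the interval assigned to $b$. Define $\mathcal F_{\phi,p}$ as the set of functions

$$y(x)=\sum_{j\ge1}\sum_b\langle b,\theta^j\rangle\,\psi_{j,b}(x_1),\qquad\text{where}\quad\sum_{j\ge1}\big(2^j\|\theta^j\|_p\big)^p\le1.\tag{5}$$

### 6.2 Key Property

**Proposition 4.** If $\phi$ is $p$-admissible, then $\mathcal F_{\phi,p}$ is regular, and it is a kernel class when $p=2$. For every $u\in[0,\infty]$, it satisfies

$$N(\epsilon,\epsilon^u)=\epsilon^{-\phi(u)+o(1)}\qquad\text{as }\epsilon\downarrow0.$$

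## 7 Overall Classification and the Variance Dichotomy

**Theorem 1.** Fix any dimension $d\ge1$. A function is the variance profile of a regular class if and only if it is $1$-admissible. It is the variance profile of a kernel class if and only if it is $2$-admissible. In both cases, $\phi(1)$ is the effective dimension in (2).

*Proof.* Proposition 4 gives sufficiency. For necessity, (3) gives (a) with $D$ as in (2), and $D$ is finite by Lemma 1. For $0<\sigma'\le\sigma$, inclusion of the noise models and averaging of replications give

$$N(\epsilon,0)\le N(\epsilon,\sigma')\le N(\epsilon,\sigma)\le\lceil\sigma^2/\sigma'^2\rceil\,N(\epsilon,\sigma').\tag{6}$$

This proves (b).

Condition (c) is trivial if $D=0$. Otherwise, take a sequence $h\to0$ with $m(h)=h^{-D+o(1)}$, and apply Proposition 2 with $n=\lfloor m(h)/(C\Lambda^2)\rfloor$. Let $p=2$ for a kernel class and $p=1$ otherwise. Let $\epsilon$ be half of the resulting lower bound. Then $\epsilon=h^{1+D/p+o(1)}$ and $N(\epsilon,0)>n=h^{-D+o(1)}$. Hence $\phi(\infty)\ge D/(1+D/p)$. ∎

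### 7.1 What Holds for Every Class

By (3), for every regular class and every $D'>D$ there is a constant $C'$ such that

$$R(n,\sigma)\le C'\max\left\{(\sigma^2/n)^{1/(D'+2)},\ n^{-1/D'}\right\}\qquad\text{for all }n\text{ and }\sigma.$$

A convergence rate proved at one fixed noise level therefore implies the two-regime upper bound at all noise levels. The theorem also gives the exact relation between the two ends of the profile.

**Corollary 1.** Let $s\in(0,\infty)$. Some regular class has noiseless exponent $s$ and noisy exponent $r$ if and only if

$$r=\frac{t}{2t+1}\qquad\text{for some }t>0\text{ with }s-1\le t\le s.$$

For kernel classes, replace $s-1$ by $s-1/2$. Moreover, a regular class has superpolynomial noiseless convergence if and only if its noisy exponent is $1/2$.

*Proof.* Put $s=1/\phi(\infty)$, $t=1/D$ and $r=1/(D+2)$. Conditions (b) and (c) give $t\le s\le t+1/p$. Conversely, any such pair comes from the admissible profile that equals $D$ on $[1,\infty)$ and $1/s$ at $\infty$. Finally, (b) and (c) show that $\phi(\infty)=0$ exactly when $D=0$. ∎

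For example, formula (1) pairs the noiseless exponent $2$ with the noisy exponent $2/5$. The full range is $[1/3,2/5]$ for regular classes and $[3/8,2/5]$ for kernel classes.

### 7.2 What Depends on the Class

Suppose that $\mathcal F_h$ contains $h^{-D+o(1)}$ peaks with disjoint supports. Lemma 3 with $\sigma=0$ then gives $\phi(\infty)=D$, so the profile is that of (1). This is the case for Hölder balls, where $D=d/\gamma$.

Without such peaks, three other behaviors are possible, even for kernel classes.

- **Many switching points.** Flat and decreasing pieces can alternate any number of times on $[1,\infty)$.
- **Failure of the maximum rule.** The profile can lie strictly above $\max\{\phi(\infty),D+2(1-u)\}$. The budget then exceeds both the noiseless budget and the variance-dependent term by a power of $1/\epsilon$.
- **A jump at zero variance.** There is a kernel class with $\phi=1$ on $[1,\infty)$ and $\phi(\infty)=2/3$. It needs $\epsilon^{-2/3+o(1)}$ exact observations, but $\epsilon^{-1+o(1)}$ observations at $\sigma=\epsilon^u$, however large the fixed $u\ge1$ is.

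## 8 Additional Insight: The Gaussian Kernel in High Dimension

The classes in Section 6 are built for the purpose. The underlying effect, that faint tails reveal distant peaks, also occurs in a standard model. Consider the Gaussian kernel whose length scale is half the diameter of the cube.

**Proposition 5.** Let $\mathcal F$ be the unit ball for the kernel $\exp(-2\|x-x'\|_2^2/d)$ on $[0,1]^d$. There is an absolute constant $C$ such that, for all $d$ and all $\epsilon\in(0,1)$,

$$N(\epsilon,0)\le C\,d\,\epsilon^{-2}\log^3(e/\epsilon).$$

For all integers $k\ge1$ and $d\ge8k$, and all $\sigma>0$,

$$N\Big(\frac1{15\sqrt{k!}},\,\sigma\Big)\ge\frac{\sigma^2}{16}\Big(\frac dk\Big)^k.$$

Hence no polynomial in $d$ and $1/\epsilon$ bounds the budget when $\sigma=d^{-a}$, for any fixed $a$. Here the presence of noise separates a polynomially tractable problem from one that is not. The noiseless algorithm adapts the Gaussian Monte Carlo approximation of Mathé (1991) and Kunsch (2018). Their method uses general linear functionals, whereas ours needs only function values.

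## 9 Conclusion

For convex, symmetric classes with Hölder regularity, conditions (a)–(c) are the only restrictions on how variance affects the minimax exponent. Once the error is below the noise level, variance and budget are interchangeable. Before that point, noiseless performance predicts noisy performance only within the sharp range of Corollary 1.

The classification does not determine logarithmic factors, and it counts observations rather than computing time. The Hölder exponent of a realizing class depends on its profile. Classes that are not symmetric, including concave objectives and the envelope classes of Du and Hong (2026), are not covered.

# E-Companion

We use three standard facts.

**Grids.** For $\eta\le1$, Assumption 1 gives a grid $G_\eta$ with at most $C\eta^{-d/\gamma}$ points such that every $x$ has a grid point $x'$ with $|f(x)-f(x')|\le\eta$ for all $f\in\mathcal F$.

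**Medians.** If each of $B$ independent estimates lies in a given interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-B/8}$. This follows from Hoeffding's inequality.

**Pinsker's inequality.** For every event $E$, $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Scaling peaks down shows that $m$ is nonincreasing, and $|f|\le h$ on $\mathcal F_h$ gives $m(h)\ge1$. The set $\mathcal F_h$ is nonempty, and compact by the Arzelà–Ascoli theorem. The minimax theorem for a continuous payoff on compact sets gives

$$\frac{h^2}{m(h)}=\max_\pi\min_{f\in\mathcal F_h}\|f\|_\pi^2.$$

Taking $\pi$ uniform on $G_{h/2}$ shows that $m(h)\le4|G_{h/2}|$.

Now let $\pi$ be a maximizer. If $f\in\mathcal F$ and $\|f\|_\infty>h$, a multiple of $f$ lies in $\mathcal F_h$, so $\|f\|_\infty\le\sqrt{m(h)}\|f\|_\pi$. Consequently, for each $x$,

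$$\sup_{f\in\mathcal F}\ \min_{\|g\|_\pi^2\le m(h)}\big[f(x)-\langle f,g\rangle_\pi\big]\le h.$$

The bracket is affine and continuous in each argument, and the ball of $g$ is weakly compact. The minimax theorem therefore gives one $g_x$ that works for all $f$. Symmetry of $\mathcal F$ gives the absolute value. ∎

### A.2 Proof of Lemma 2

Draw $f_1,\dots,f_k$ independently from a minimizer $\nu$ in (2). Put $G=G_{h/k}$. Lemma 1 gives $\log|G|\le C\Lambda$.

For each $x$, the sum $S_x=\sum_if_i(x)^2/h^2$ has independent terms in $[0,1]$ and mean at most $k/m(h)\le1$. Hence $\mathbb Ee^{S_x}\le e^{e-1}$. Summing over $G$ shows that some realization has $S_x\le2+\log|G|$ for all $x\in G$. Fix this realization.

Moving any $x$ to its grid point changes the vector $(f_i(x))_i$ by at most $h/\sqrt k$ in Euclidean norm. This proves the first bound. The same move changes $\sum_i\xi_if_i(x)$ by at most $(h/k)\sum_i|\xi_i|$. The Gaussian maximal inequality now gives

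$$\mathbb E\Big\|\sum_i\xi_if_i\Big\|_\infty\le h\sqrt{2+\log|G|}\,\sqrt{2\log(2|G|)}+h\le C_0\Lambda h.\qquad∎$$

### A.3 Proof of Lemma 3

Suppose that $nq\le1/16$. Fix an algorithm, and let $P_f$ be the law of its run on objective $f$ with $N(0,\sigma^2)$ noise. Put $\tilde f=f\,\mathbf 1\{|f|\le\sigma\}$.

Let $E_f$ be the event that no simulated point has $|f(x_t)|>\sigma$ and that $\max f-f(\hat x)\ge h/2$. With common randomness, the runs on $f$ and $\tilde f$ agree until a point with $|f(x_t)|>\sigma$ is simulated. Thus $P_f(E_f)=P_{\tilde f}(E_f)$.

The run on the zero objective does not depend on $f$, so

$$\mathbb E_\nu P_0(E_f)\ge\tfrac12-nq.$$

For $\sigma>0$, the chain rule gives

$$\mathbb E_\nu\mathrm{KL}(P_0\|P_{\tilde f})=\mathbb E_0\sum_{t=1}^n\mathbb E_\nu\frac{\tilde f(x_t)^2}{2\sigma^2}\le\frac{nq}2.$$

For $\sigma=0$, we have $\tilde f=0$ and the divergence vanishes. By the inequalities of Pinsker and Jensen,

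$$\mathbb E_\nu P_f(E_f)\ge\tfrac12-nq-\tfrac12\sqrt{nq}\ge\tfrac14.$$

Therefore $R(n,\sigma)\ge h/8$. ∎

## B Proofs in Section 4

### B.1 Proof of Proposition 1

**Lower bound.** Let $h=9\epsilon$ and $\sigma>0$. If $m(h)\ge8$, take a minimizer $\nu$ in (2). Markov's inequality gives $\nu\{f(x)>h/2\}\le4/m(h)\le1/2$. Lemma 3 applies with $q\le h^2/(m(h)\sigma^2)$.

If $m(h)<8$, scale a fixed nonconstant member of $\mathcal F$ to a function $f$ with $\max f-\min f=h$. At any point, the optimality gaps of $f$ and $-f$ sum to $h$. Lemma 3 applies to the uniform law on $\{f,-f\}$, with $q\le Ch^2/\sigma^2$.

**The algorithm.** Put $h_k=h_02^{-k}$, and choose $J$ with $\epsilon/44<h_J\le\epsilon/22$. For $0\le k\le J$, let $m_k=m(h_k)$, and take $\pi_k$ and $g_{k,x}$ from Lemma 1. Put $G=G_{h_J}$. Choose an integer $B\le CJ$ such that

$$J(J+1)|G|e^{-B/8}\le h_J,$$

and let $r=\lfloor n/(J(J+1)B)\rfloor$.

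Start with $\hat y_0=0$. In each round $t=1,\dots,J$, do the following.

1. For each $k$, draw $B$ batches of $r$ independent points $X\sim\pi_k$, with observations $Y$.
2. For each $k$ and $x\in G$, let $T_{k,x}$ be the median of the batch averages of $(Y-\hat y_{t-1}(X))\,g_{k,x}(X)$.
3. Let $\hat y_t$ minimize, over $f\in\mathcal F$, the criterion
$$\max_{k\le J,\ x\in G}\ m_k^{-1/2}\big|T_{k,x}-\langle f-\hat y_{t-1},g_{k,x}\rangle_{\pi_k}\big|.$$

Output a maximizer of $\hat y_J$.

**Analysis.** Let $\Delta_t=\|y-\hat y_t\|_\infty$. Given the earlier rounds, each term in step 2 has mean $\langle y-\hat y_{t-1},g_{k,x}\rangle_{\pi_k}$ and second moment at most $m_k(\Delta_{t-1}^2+\sigma^2)$.

Apply Chebyshev's inequality, the median bound and a union bound. With probability at least $1-h_J$, the criterion at $f=y$ is at most $2(\Delta_{t-1}+\sigma)/\sqrt r$ in every round. The same then holds at $\hat y_t$, so

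$$|\langle y-\hat y_t,g_{k,x}\rangle_{\pi_k}|\le4\sqrt{m_k/r}\,(\Delta_{t-1}+\sigma).$$

Applying Lemma 1 and the grid property to both $y$ and $\hat y_t$ gives

$$\Delta_t\le4h_k+4\sqrt{m_k/r}\,(\Delta_{t-1}+\sigma)\qquad\text{for every }k\le J.$$

Suppose that $r\ge64m_k(1+\sigma^2/h_k^2)$ for some $k$. Then $\Delta_t\le4.5h_k+\Delta_{t-1}/2$. Since $\Delta_0\le h_0$, we get $\Delta_J\le10h_k$. The optimality gap never exceeds $2$, so its expectation is at most $20h_k+2h_J\le22h_k$. Taking $k=J$ proves (3). ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 2

Put $A=64C_0\Lambda$ and $k=\lceil4A^2n\rceil$. The hypothesis, with $C$ large enough, ensures that $k\le m(h)$. Take $f_1,\dots,f_k$ from Lemma 2, and write $\Phi(x)=(f_i(x))_{i\le k}$.

Let $p=2$ for a kernel class and $p=1$ otherwise. For $\xi\sim N(0,\mathrm{Id}_k)$ and an independent uniform index $I$, define

$$g=\sum_i\xi_if_i,\qquad y=\lambda(g+Af_I),\qquad\lambda=(8k^{1/p}+A)^{-1}.$$

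**Step 1: the objective is usually in the class, with a small background.** We have $\mathbb E\|g\|_{\mathcal F}\le k^{1/p}$. For $p=1$ this is the triangle inequality. For $p=2$ it follows from $\mathbb E\|g\|_{\mathcal F}^2=\sum_i\|f_i\|_{\mathcal F}^2\le k$. Markov's inequality and Lemma 2 give

$$\mathbb P(y\notin\mathcal F)\le\tfrac18,\qquad\mathbb P(\|g\|_\infty>Ah/8)\le\tfrac18.$$

**Step 2: the algorithm usually misses the peak.** Fix its internal randomness, and extend it arbitrarily to all observation sequences. Let $P_i$ be the law of its run on $\lambda\langle\theta,\Phi(\cdot)\rangle$ when $\theta\sim N(Ae_i,\mathrm{Id}_k)$. Define $P_0$ in the same way with mean zero.

Let $v_t$ be the normalized component of $\Phi(x_t)$ orthogonal to $v_1,\dots,v_{t-1}$, or zero if there is no such component. The vector $v_t$ is determined by the past, and observation $t$ is equivalent to observing $\langle v_t,\theta\rangle$. When $v_t\ne0$, its conditional law is $N(Av_{t,i},1)$ under $P_i$ and $N(0,1)$ under $P_0$. Hence

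$$\frac1k\sum_i\mathrm{KL}(P_0\|P_i)=\frac{A^2}{2k}\,\mathbb E_0\sum_{t=1}^n\|v_t\|_2^2\le\frac{A^2n}{2k}\le\frac18.$$

By Lemma 2, at any point at most $4C_0\Lambda\le k/8$ of the $f_i$ exceed $h/2$. The inequalities of Pinsker and Jensen therefore give

$$\mathbb P\big(f_I(\hat x)>h/2\big)\le\tfrac18+\tfrac14.$$

This bound is preserved by averaging over the internal randomness.

**Step 3: the error.** With probability at least $3/8$, we have $y\in\mathcal F$, $\|g\|_\infty\le Ah/8$ and $f_I(\hat x)\le h/2$. On this event, comparison with a maximizer of $f_I$ gives

$$\max y-y(\hat x)\ge\lambda\big(Ah/2-2\|g\|_\infty\big)\ge\lambda Ah/4.$$

The worst-case expected gap is at least the expectation of the gap times $\mathbf 1\{y\in\mathcal F\}$. Since $A\le\sqrt k$, we conclude that $R(n,0)\ge Ah/(96k^{1/p})$. Both claims follow from $k\le5A^2n$. ∎

### C.2 Proof of Proposition 3

**Upper bound.** We use the greedy design of De Marchi et al. (2005). Let $V_t$ be the subspace of the Hilbert space that vanishes at $x_1,\dots,x_{t-1}$. Choose $\varphi_t\in V_t\cap\mathcal F$ and $x_t$ to maximize $\varphi_t(x_t)$, and call the maximum $\rho_t$. The sequence $\rho_t$ is nonincreasing.

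If $\rho_t>0$, then $\varphi_t$ is the normalized representer in $V_t$ of evaluation at $x_t$, so it is orthogonal to $V_{t+1}$. These functions are therefore orthonormal. Bessel's inequality in $V_s$ gives $\sum_{t\ge s}\varphi_t(x)^2\le\rho_s^2$ for every $x$.

Suppose that $w\ge1$ of the values $\rho_t$ lie in $(h,2h]$. The corresponding functions $h\varphi_t/\rho_t$ belong to $\mathcal F_h$, and their uniform law has second moment at most $4h^2/w$ at every point. Thus $w\le4m(h)$.

Summing over $h=2^i\epsilon/2$ with $i\ge0$, at most $4m(\epsilon/2)\lceil\log_2(2/\epsilon)\rceil$ indices have $\rho_t>\epsilon/2$. Simulate these points, and let $\hat y$ be the minimum-norm interpolant. Then $y-\hat y$ belongs to $\mathcal F$ and vanishes at the simulated points, so $\|y-\hat y\|_\infty\le\epsilon/2$. A maximizer of $\hat y$ has gap at most $\epsilon$.

**Lower bound.** Put $h=5\epsilon$ and $k=\lfloor m(h)\rfloor$. Take $f_i$ from Lemma 2, with maximizers $z_i$, and write $\Phi=(f_i)_i$. Suppose that $k\ge8C_0\Lambda(n+1)$.

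Run a deterministic algorithm on the zero objective. Let $P$ be the orthogonal projection onto the span of $\Phi(x_1),\dots,\Phi(x_n),\Phi(\hat x)$. The functions $\tilde f_i=\langle e_i-Pe_i,\Phi(\cdot)\rangle$ vanish at all these points. If $\Gamma$ is the Gram matrix of the $f_i$, then

$$\sum_i\|\tilde f_i\|_{\mathcal F}^2=\operatorname{tr}((\mathrm{Id}-P)\Gamma)\le k,\qquad\sum_i\|Pe_i\|_2^2\le n+1.$$

Some $i$ therefore has both $\|\tilde f_i\|_{\mathcal F}^2\le2$ and $\|Pe_i\|_2^2\le2(n+1)/k$. For this index,

$$\tilde f_i(z_i)\ge h-h\sqrt{2C_0\Lambda(n+1)/k}\ge h/2.$$

On the objective $\tilde f_i/2\in\mathcal F$, the algorithm repeats its run and has gap at least $h/4>\epsilon$. Hence $N_{\det}(\epsilon)+1>k/(8C_0\Lambda)$, which proves the claim. ∎

## D Proofs in Section 6

### D.1 Proof of Proposition 4

**Regularity.** The class is convex and symmetric, and it contains nonconstant functions. On block $j$ we have $|y|\le\sqrt2\,2^{-j}\le1$.

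Block $j$ has at most $2(j^2+2)M^6$ probes. Its tents therefore have width at least $2^{-\kappa j}$, for a constant $\kappa\ge1$. Within the block,

$$|y(x)-y(x')|\le C2^{-j}\min\{1,2^{\kappa j}|x_1-x_1'|\}\le C|x_1-x_1'|^{1/\kappa}.$$

The bound extends across blocks because $y$ vanishes at their endpoints and at $x_1=0$.

The parameter set in (5) is compact in the product topology, and it maps continuously into the supremum norm. Thus the class is closed. The level-$0$ probes make the linear map $\theta\mapsto y$ injective, so for $p=2$ the class is a Hilbert ball.

It suffices to prove the budget estimate for $u\in[1,\infty]$. The case $u=1$ and (3) then give $m(\epsilon)=\epsilon^{-D+o(1)}$, and (3) settles $u<1$. Fix $u\ge1$, and put $\sigma=\epsilon^u$ and $t=\log_2(1/\epsilon)$. Constants below may depend on $u$.

**Lower bound.** Take $j=\lfloor t\rfloor-4$ and $h=2^{-j}\in[16\epsilon,32\epsilon)$. Let $\theta^j=he_I$ with $I$ uniform, and set all other blocks to zero. Then $\max y=h$.

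At a point in a tent of level $l'$ of this block, we have $|y|\le a_{l'}h$, and $y\ne0$ with probability at most $1/k_{l'}$. In particular, $y(x)>h/2$ is possible only at level $0$, with probability at most $1/M\le1/2$. So Lemma 3 applies.

If $u=\infty$, let $l=\infty$. Otherwise let $l=\lceil(u-1)t\rceil$, which is at most $j^2$ for small $\epsilon$ and satisfies $a_l\le\sigma/\epsilon$. At levels $l'\le l$, the expectation defining $q$ is at most $1/k_{l'}\le1/k_l$. At levels $l'>l$, inequality (4) bounds it by

$$\frac{a_{l'}^2h^2}{k_{l'}\sigma^2}\le\frac{2a_l^2h^2}{k_l\sigma^2}\le\frac{2^{11}}{k_l}.$$

Thus $N(\epsilon,\sigma)\ge ck_l$. By (b), $\log_2k_l=t\phi(u)+O(1)$.

**Upper bound.** We approximate $y$ uniformly. On blocks $j>t$, the zero function has error at most $2\epsilon$.

Fix a block $j\le t$, and write $h=2^{-j}$ and $\theta=\theta^j$. Use level $l=\min\{\lfloor(u-1)j\rfloor,j^2\}$, or $l=\infty$ if $u=\infty$. Then

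$$\sigma/a_l\le\epsilon,\qquad k_l\le C\epsilon^{-\phi(u)}.$$

For finite $u$, the second bound follows from (b) when $j\ge u$, and from $k_l\le2^{2+uD}$ when $j<u$. For $u=\infty$ it is immediate.

Let $w$ be the smallest power of two that is at least $\max\{k_l,(h/\epsilon)^p\}$, capped at $M$. A minimum is at most a weighted geometric mean, so (c) and (b) give

$$\min\{M,(h/\epsilon)^p\}\le4\min\{h^{-D},(h/\epsilon)^p\}\le4\epsilon^{-pD/(p+D)}\le4\epsilon^{-\phi(u)}.$$

Hence $w\le C\epsilon^{-\phi(u)}$.

A *sketch* draws $H$ with $w$ buckets and $s$ independently and uniformly. It then simulates the tips of the $w$ corresponding tents of level $l$. After division by $a_l$, the observations are

$$Z_r=\sum_{i:H(i)=r}s_i\theta_i+\zeta_r.$$

Given $(H,s)$, the errors $\zeta_r$ are independent and centered, with variance at most $\epsilon^2$. All medians below are taken over $Ct$ fresh sketches. The blocks $j\le t$ have $2^{O(t)}$ probes in total, so all median bounds hold together with probability at least $1-\epsilon$.

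*Stage 1: a pilot estimate.* If $w=M$ or $p=2$, set $\hat\theta=0$. Otherwise, $s_iZ_{H(i)}$ estimates $\theta_i$ with mean absolute error at most $\|\theta\|_1/w+\epsilon\le2\epsilon$. The medians of these estimates are within $8\epsilon$ of the $\theta_i$. Let $\hat\theta$ be the point of the ball $\{\|\cdot\|_1\le h\}$ closest to them in the maximum norm.

Put $v=\theta-\hat\theta$. Whenever $w<M$, we now have

$$\|v\|_2^2\le32w\epsilon^2.\tag{7}$$

For $p=2$, this holds because $h^2\le w\epsilon^2$. For $p=1$, it follows from $\|v\|_2^2\le\|v\|_1\|v\|_\infty\le2h\cdot16\epsilon$ and $h\le w\epsilon$.

*Stage 2: all probe values.* For each probe $b$ of the block, of any level, estimate $\langle b,\theta\rangle$ from a fresh sketch by

$$\langle b,\hat\theta\rangle+\sum_ib_is_i\Big(Z_{H(i)}-\sum_{i':H(i')=H(i)}s_{i'}\hat\theta_{i'}\Big).$$

The error of this estimate is

$$\sum_{i\ne i'}\mathbf 1\{H(i)=H(i')\}\,s_is_{i'}b_iv_{i'}+\sum_r\zeta_r\sum_{i:H(i)=r}s_ib_i.$$

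The two sums are uncorrelated. The second has second moment at most $\epsilon^2\|b\|_2^2$. The first vanishes if $w=M$. Otherwise, four-wise independence bounds its second moment by

$$\frac1w\sum_{i\ne i'}\big(b_i^2v_{i'}^2+|b_iv_ib_{i'}v_{i'}|\big)\le\frac{2\|b\|_2^2\|v\|_2^2}{w}.$$

By (7) and $\|b\|_2^2\le2$, the mean squared error is at most $130\epsilon^2$. The same sketches serve all probes of the block, and the medians are within $23\epsilon$ of the probe values.

These values determine a uniform approximation of $y$ with error at most $23\epsilon$. Maximizing it gives expected gap at most $48\epsilon$, including the failure event. Therefore

$$N(48\epsilon,\epsilon^u)\le Ct^2\epsilon^{-\phi(u)}.$$

Replace $\epsilon$ by $\epsilon/48$ and, for finite $u$, apply (6). This gives $N(\epsilon,\epsilon^u)\le\epsilon^{-\phi(u)+o(1)}$. ∎

## E Proofs in Section 8

### E.1 Proof of Proposition 5

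Substitute $z=(2x-\mathbf 1)/\sqrt d$. The domain becomes a cube $Q$ inscribed in the Euclidean unit ball, and the kernel becomes $e^{-\|z-z'\|_2^2/2}$. The class consists of the functions

$$f(z)=e^{-\|z\|_2^2/2}F(z),\qquad F(z)=\sum_\alpha c_\alpha z^\alpha,\qquad\|F\|^2:=\sum_\alpha\alpha!\,c_\alpha^2\le1,$$

where $\alpha$ ranges over multi-indices (Steinwart et al. 2006).

Let $Z$ be a standard complex Gaussian vector, so that $\mathbb EZ^\alpha\bar Z^\beta=\alpha!\,\mathbf 1\{\alpha=\beta\}$. Then $\|F\|^2=\mathbb E|F(Z)|^2$, and this norm is invariant under rotations.

**Noiseless upper bound.** Let $F_k$ be the homogeneous part of $F$ of degree $k$. Define

$$W_k(z)=F_k(Z)\,(z\cdot\bar Z)^k/k!.$$

Expanding the power shows that $\mathbb EW_k(z)=F_k(z)$. To bound the second moment, rotate $z$ onto the first axis. Multiplication by $Z_1^k$ keeps the monomials orthogonal, and it multiplies the squared norm of $Z^\alpha$ by $(\alpha_1+k)!/\alpha_1!\le(2k)!/k!$. Thus, for $z\in Q$,

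$$\mathbb E|W_k(z)|^2\le\frac{(2k)!}{(k!)^3}\|F_k\|^2\le\frac{4^k}{k!}\|F_k\|^2.$$

Choose $K\le C\log(e/\epsilon)$ with $\sum_{k>K}1/k!\le\epsilon^2$, and put $W=\operatorname{Re}\sum_{k\le K}W_k$. We have $|F_k(z)|\le\|F_k\|/\sqrt{k!}$ on $Q$. The inequalities of Minkowski and Cauchy–Schwarz then give

$$\mathbb EW(z)^2\le e^4,\qquad|\mathbb EW(z)-F(z)|\le\epsilon\qquad\text{for all }z\in Q.$$

It remains to compute $W$ from real evaluations. Write $Z=U+iV$ and expand $F(sU+tV)=\sum_{a,b}G_{ab}s^at^b$. Then

$$F_k(Z)=\sum_{a+b=k}i^bG_{ab}.$$

Finite differences on the grid $(s,t)\in\{0,\delta,\dots,K\delta\}^2$ converge to all these coefficients as $\delta\downarrow0$. The convergence is uniform over the class, since $|F(\omega)|\le e^{\|\omega\|_2^2/2}$ on $\mathbb C^d$. Given $Z$, choose $\delta$ so small that the points $sU+tV$ lie in $Q$ and $W$ is computed to within $\epsilon$ throughout $Q$. One copy of the whole function $W$ thus costs $(K+1)^2$ evaluations.

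Every $f$ in the class is $1$-Lipschitz in $z$, because $2-2e^{-r^2/2}\le r^2$. The cube $Q$ has a Euclidean $\epsilon$-net with at most $(3/\epsilon)^d$ points. Take medians of $Cd\log(e/\epsilon)$ averages, each of $\lceil\epsilon^{-2}\rceil$ copies of $W$. With probability at least $1-\epsilon$, this estimates $f$ on the whole net to within $C\epsilon$. The net point with the largest estimate has expected gap at most $C\epsilon$. Rescaling $\epsilon$ proves the first claim.

**Noisy lower bound.** Let $w$ be a uniform random vertex of $Q$, and put

$$f_w(z)=e^{-\|z\|_2^2/2}\langle w,z\rangle^k/\sqrt{k!}.$$

This function has norm one. Since $r^ke^{-r^2/2}$ increases on $[0,1]$, its maximum is $h=(e\,k!)^{-1/2}$, attained at $w$.

Even moments of a sum of random signs are bounded by the corresponding Gaussian moments, and $(2k-1)!!\le k^k$. Hence

$$\mathbb Ef_w(z)^2\le h^2(k/d)^k\qquad\text{for all }z\in Q.$$

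For $d\ge8k$, Markov's inequality gives $\mathbb P(f_w(z)>h/2)\le1/2$. Lemma 3 applies with $q\le(k/d)^k/\sigma^2$. Since $1/(15\sqrt{k!})<h/8$, the second claim follows. ∎
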